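# On the complexity of divisible cutting and skiving stock instances

Claude

*Autonomous unpublished manuscript*

### How hard is it to decide whether the gap is zero?

**Abstract.** An instance of the cutting stock problem (CSP) or the skiving stock problem (SSP) is called divisible if every item size divides the bin size $L$. For such instances, the LP bound leaves only two candidates for the optimal value. We study the complexity of choosing between them. Our main construction turns the question whether an *arbitrary* CSP instance fits into $n$ bins into the question whether a divisible instance has integrality gap zero, using only $\log\log n+O(1)$ additional item types. We also prove that bin packing with unit fractions is NP-complete, even for two bins and denominators written in unary. Both divisible problems can be solved in time $2^{L^{O(1/\log\log L)}}$, up to a polynomial factor. Under the exponential time hypothesis (ETH), this is optimal up to the constant in the top exponent. Under the same hypothesis, there is no pseudo-polynomial algorithm, and a doubly exponential dependence on the number of item types is unavoidable. In contrast, for every fixed rational $\varepsilon>0$, one can decide in polynomial time whether a divisible CSP instance has gap at least $1+\varepsilon$.

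**Keywords** Cutting and packing · Additive integrality gap · Divisible case · Unit fraction bin packing · Computational complexity

**Mathematics Subject Classification** 90C10 · 90C27 · 68Q17

## 1 General introduction

An *instance* $E=(m,l,L,b)$ consists of a bin size $L\in\mathbb N$ and $m$ item types. Type $i$ has an integer size $l_i\le L$ and occurs $b_i$ times. The sizes are pairwise distinct, and $|E|$ denotes the length of the binary encoding. We are concerned with two problems on these data:

- *Cutting stock problem (CSP):* Distribute all items among as few bins as possible, with a load of at most $L$ per bin.
- *Skiving stock problem (SSP):* Form as many disjoint groups of items as possible, with a load of at least $L$ per group.

The standard integer programs for these problems go back to Gilmore and Gomory (1961) and Zak (2003); see Scheithauer (2018) for an overview. Their LP relaxations are very strong in practice, and much research has sought classes of instances for which this strength can be proved. The motivation is algorithmic, since a small integrality gap is expected to make an exact solution easier to find.

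The divisible case is the natural test of this expectation. Its LP value is given by a formula, and its gap is bounded by a small constant. In this article, we determine how much these properties help in finding the optimal value.

## 2 The gap and its computation: preliminaries and literature review

Throughout, logarithms are to base 2.

**Definition 1** A vector $a\in\mathbb Z_+^m$ is a *cutting*, *packing*, or *exact pattern* if $l^\top a\le L$, $l^\top a\ge L$, or $l^\top a=L$, respectively.

The optimal values of the two problems are

$$z^{CSP}(E)=\min\Big\{\sum_a x_a:\sum_a x_aa\ge b\Big\},\qquad z^{SSP}(E)=\max\Big\{\sum_a x_a:\sum_a x_aa\le b\Big\},$$

where $x_a\in\mathbb Z_+$, and $a$ ranges over the cutting patterns and the packing patterns, respectively. The *gaps* $\Delta^{CSP}(E)$ and $\Delta^{SSP}(E)$ are the absolute differences between these values and those of the LP relaxations.

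**Definition 2** An instance is *divisible*, written $E\in\mathcal{DC}$, if all $q_i:=L/l_i$ are integers. Its *normalized form* has bin size $1$ and item sizes $1/q_i$. Its *volume* is $v(E):=l^\top b/L$. The instance is *tight* if $v(E)\in\mathbb N$. A *perfect packing* is a partition of all items into exact patterns.

For $E\in\mathcal{DC}$, both LP values equal $v(E)$, because the *pure patterns* $q_ie_i$ are exact. The following results are closest to our topic.

- Both gaps are smaller than $2$ on $\mathcal{DC}$ (Marcotte 1983; Martinovic and Scheithauer 2016). Martinovic (2022), whose note is our starting point, gives the bound $4/3$. We only need the bound $2$. For general CSP instances, the gap has recently been shown to be unbounded (OpenAI 2026).
- The best known lower bounds for the suprema of the two gaps on $\mathcal{DC}$ are $137/132$ for the CSP and $22/21$ for the SSP; see Martinovic (2022).
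- If the item sizes form a divisibility chain, bin packing is solvable in polynomial time (Coffman et al. 1987). The class $\mathcal{DC}$ was studied as *unit fraction bin packing* by Bar-Noy et al. (2007), who gave an algorithm using at most one bin more than the optimum. To the best of our knowledge, it has remained open since then whether this problem is NP-hard.
- The general CSP is polynomial for fixed $m$ (Goemans and Rothvoss 2020), and even fixed-parameter tractable (Koana and Kumabe 2026). For $\mathcal{DC}$, the algorithm of Jansen and Klein (2020) runs in time $2^{2^{O(m)}}|E|^{O(1)}$. These authors also constructed divisible instances whose optimal solutions need doubly exponentially many non-pure bins. That result is structural and does not give a lower bound on running times.
- Jansen et al. (2025) proved a doubly exponential lower bound for the *general* CSP. It assumes the *exponential time hypothesis* (ETH): for some $\delta>0$, 3-SAT with $\sigma$ variables cannot be solved in time $O(2^{\delta\sigma})$ (Impagliazzo et al. 2001).

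Tight instances allow us to treat the CSP and the SSP together.

**Lemma 1** *Let $E\in\mathcal{DC}$ be tight. If $E$ has a perfect packing, then both gaps are $0$. Otherwise, both gaps are $1$.*

*Proof* Both gaps are integers in $[0,2)$. In either problem, a solution with $v(E)$ bins must use all items and only exact patterns. $\square$

Hence, every hardness result for perfect packings applies to both problems and to both gaps. The decision version of the CSP belongs to NP, since some optimal solution has polynomially bounded support (Eisenbrand and Shmonin 2006). Our contributions are as follows.

- We embed the decision version of the general CSP with $n$ bins into the divisible case, adding $\log\log n+O(1)$ item types (→ Sect. 3).
- We show that the existence of a perfect packing is NP-complete on $\mathcal{DC}$, even for two bins and a normalized form written in unary (→ Sect. 4).
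- Under ETH, we determine the optimal dependence of the running time on the bin size to be $2^{L^{\Theta(1/\log\log L)}}$, and we show that the dependence on $m$ must be doubly exponential (→ Sect. 4).
- For the divisible CSP, we show that deciding $\Delta^{CSP}(E)\ge1$ is coNP-complete, whereas deciding $\Delta^{CSP}(E)\ge1+\varepsilon$ is polynomial for each fixed rational $\varepsilon>0$ (→ Sect. 5).

We will repeatedly use an elementary fact:

> **(F)** If a sum of fractions with pairwise coprime denominators is an integer, then each of these fractions is an integer.

## 3 Reduction strategies

Any item sizes become unit fractions when they are divided by a common multiple. However, the items may then be so small that they all fit into one bin. Our first reduction adds items that force each of $n$ bins to leave a free space of exactly the scaled original capacity.

The construction uses Sylvester's sequence $S_1=2$, $S_{i+1}=S_i(S_i-1)+1$, which satisfies

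$$\sum_{i=1}^k\frac1{S_i}=1-\frac1{S_{k+1}-1},\qquad S_{k+1}-1\ge 2^{2^{k-1}}. \tag{1}$$

The idea of using this sequence to prevent many copies of one pattern from being rearranged is due to Jansen and Klein (2020). We construct such a pattern efficiently, with small denominators, and with a free space into which an arbitrary instance can be placed.

**Theorem 1** *Let $E=(m,l,L,b)$ be any instance, let $n\ge2$ be an integer with $l^\top b\le nL$, and let $\Lambda\ge2$ be a common multiple of $l_1,\dots,l_m$. In time polynomial in $|E|+\log n+\log\Lambda$, one can construct a tight instance $E'=(m',l',L',b')\in\mathcal{DC}$ of volume $n$ such that*

1. *$E'$ has a perfect packing if and only if $z^{CSP}(E)\le n$,*
2. *$m\le m'\le m+\log\log(2n)+5$,*
3. *$n<L'$ and $\log L'=O\big(\log(\Lambda L)+\log\log(2n)\cdot\log(n+\log\Lambda)\big)$.*

*Proof* **Step 1: the payload.** Put $C:=\Lambda L+1$. Multiply all item sizes of $E$ by $\Lambda$, and add items of size $1$ until the total size is $nC$. We call the resulting items the *payload*. Since $\Lambda\ge2$, the payload can be split into $n$ groups of size exactly $C$ if and only if $z^{CSP}(E)\le n$.

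Let $M$ be the least power of $\Lambda$ with $M\ge4n^2C$. Since $C>\Lambda$, we have $\Lambda^2\mid M$. Thus, all payload sizes divide $M$. Moreover, $\gcd(C,M)=1$.

**Step 2: one exact pattern.** Let $k$ be minimal with $S_{k+1}-1\ge2n$. Then

$$S_k\le2n,\qquad S_{k+1}-1<4n^2,\qquad 2\le k\le\log\log(2n)+2 .$$

Let $r_1,\dots,r_k$ be the smallest primes not dividing $\Lambda$. Let $P_i$ be the least power of $r_i$ exceeding $4nk$, and let $u_i$ be the largest integer below $P_i/S_i$ that is not divisible by $r_i$. Then $u_i\ge1$ and

$$\frac1{S_i}-\frac2{P_i}\le\frac{u_i}{P_i}<\frac1{S_i}\qquad(i=1,\dots,k). \tag{2}$$

Define

$$\alpha:=1-\frac CM-\sum_{i=1}^k\frac{u_i}{P_i}.$$

By (1) and (2),

$$0<\frac1{S_{k+1}-1}-\frac1{4n^2}<\alpha<\frac1{2n}+\frac{2k}{4nk}=\frac1n .$$

The fractions defining $\alpha$ are reduced and have pairwise coprime denominators. Therefore, $\alpha=a/D$ with $D:=MP_1\cdots P_k$ and $\gcd(a,D)=1$. Choose an integer $P_0\in(D,2D)$ with $aP_0\equiv1\pmod D$, and set

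$$u_0:=\frac{aP_0-1}{D},\qquad L':=DP_0 .$$

Then $M,P_0,\dots,P_k$ are pairwise coprime, and $\alpha=u_0/P_0+1/L'$. Consequently,

$$\frac1{L'}+\sum_{i=0}^k\frac{u_i}{P_i}+\frac CM=1,\qquad \frac{u_0}{P_0}<\frac1n. \tag{3}$$

**Step 3: the instance.** In normalized form, $E'$ consists of

- the payload, with all sizes divided by $M$,
- $nu_i$ items of size $1/P_i$, for $i=0,\dots,k$,
- $n$ items of size $1/L'$, called *markers*.

All sizes are unit fractions whose denominators divide $L'$. By (3), the volume is $n$. At most $k+3$ types have been added, which proves claim 2. Claim 3 follows from

$$n<L'<2D^2,\qquad M\le4n^2C\Lambda,\qquad P_i\le4nkr_i,\qquad r_i\le(k+\log\Lambda)^2\quad(1\le i\le k).$$

The last inequality holds because $\Lambda$ has at most $\log\Lambda$ prime divisors. The construction takes polynomial time.

**Step 4: equivalence.** If the payload splits into $n$ groups of size $C$, then (3) gives a perfect packing.

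Conversely, consider any exact pattern formed from the items of $E'$. Suppose that it contains $\nu$ markers, $x_i$ items of size $1/P_i$, and payload of total size $y/M$. Here, $0\le\nu\le n$ and $0\le y\le nC$. Subtracting $\nu$ times the equation in (3) gives

$$\frac{y-\nu C}{M}-\sum_{i=0}^kz_i=1-\nu,\qquad\text{where } z_i:=\frac{\nu u_i-x_i}{P_i}.$$

By (F), all these fractions are integers. Since $|y-\nu C|\le nC<M$, we obtain

$$y=\nu C,\qquad \sum_{i=0}^kz_i=\nu-1. \tag{4}$$

Assume $\nu\ge2$. By (3), $z_0\le\nu u_0/P_0<1$, so $z_0\le0$. For $i\ge1$, inequality (2) gives $S_iz_i<\nu$, and hence $S_iz_i\le\nu-1$. It follows that

$$\sum_{i=0}^kz_i\le(\nu-1)\sum_{i=1}^k\frac1{S_i}<\nu-1,$$

contradicting (4). Thus, no exact pattern contains two markers. In a perfect packing, each of the $n$ bins therefore contains exactly one marker. By (4), its payload has size $C/M$. This proves claim 1. $\square$

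The bin size $L'$ depends on a common multiple of the original sizes, which is usually exponentially large. For a sharp lower bound in terms of the bin size, we need hard instances with a very small common multiple. The next lemma supplies suitable sizes. Its proof is given in the Appendix.

**Lemma 2** *For every sufficiently large power of two $T$, one can compute in time $T^{O(1)}$ positive integers $\Lambda$ and $W$, a set of integers $A\subseteq[T,2T)$, and divisors $d(a)$ of $\Lambda$ for $a\in A$, such that*

$$TW\le\Lambda,\qquad\log\Lambda=O(\log T\log\log T),\qquad|A|\ge T^{9/10},\qquad aW\le d(a)<(a+1)W .$$

We know nothing about $A$ except its cardinality. This is enough for a reduction, thanks to the popular difference argument from additive combinatorics. We start from the problem of partitioning the edges of a simple tripartite graph into triangles, which is NP-complete (Holyer 1981; Colbourn 1984).

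Orient the edges cyclically between the three vertex classes, so that every triangle is a directed cycle. We call the graph *admissible* if it has $3n$ edges for some $n\ge2$, has no isolated vertex, and has equal in-degree and out-degree at each vertex. After isolated vertices are deleted, every other graph is trivial to decide. Hence, the problem is NP-complete for admissible graphs.

**Lemma 3** *Let $G$ be an admissible graph with $h$ vertices and $3n$ edges. In polynomial time, one can construct an instance $E=(6n,l,L,b)$ with $l^\top b\le nL$, and a common multiple $\Lambda\ge2$ of its item sizes, such that*

1. *$z^{CSP}(E)\le n$ if and only if the edges of $G$ can be partitioned into triangles,*
2. *$\log(\Lambda L)=O(\log h\log\log h)$.*

*Proof* Put $H:=12(2h^2+1)^{11}$. Let $T$ be the least power of two exceeding both $(6hH)^2$ and a sufficiently large absolute constant, and apply Lemma 2.

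**Step 1: a symmetric set.** Choose $A'\subseteq A$ with $|A'|\ge|A|/42$ whose elements are congruent modulo $6$ and differ by less than $T/7$. The sums of two elements of $A'$ are even and take fewer than $T$ values. Hence, there is an integer $\gamma\in[T,2T)$ for which

$$B:=\{x\in\mathbb Z:\gamma+x\in A',\ \gamma-x\in A'\}$$

satisfies $|B|\ge|A'|^2/T\ge T^{3/4}$. We have $B=-B$ and $|x|<T/14$ for $x\in B$. Moreover, any sum of six elements of $B$ is divisible by $6$.

**Step 2: vertex labels.** Obtain $G'$ from $G$ by replacing each arc $u\to v$ with a path $u\to w_{uv}\to v$. Then $G'$ has $6n$ arcs and at most $h^2$ vertices. We construct integer labels $\varphi(v)$ for its vertices such that

- **(a)** $\varphi(v)-\varphi(u)\in B$ for each arc $u\to v$ of $G'$,
- **(b)** $\sum_v\lambda_v\varphi(v)\ne0$ for each integer vector $\lambda$ with $0<\sum_v|\lambda_v|\le12$.

The labels are chosen one at a time. At each step, condition (b) excludes at most $H$ values. Indeed, up to sign, the coefficient of the new label lies in $\{1,\dots,12\}$, and the rest of a relation is a signed sum of at most eleven earlier labels.

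Call an integer *poor* if it has at most $H$ representations $x-x'$ with $x,x'\in B$. At most $HT$ ordered pairs in $B^2$ have a poor difference. Therefore, at least half of the elements of $B$ have a poor difference with at most $2HT/|B|\le2HT^{1/4}$ elements of $B$. We label the original vertices with such elements, respecting (b) and avoiding poor differences with earlier labels. This is possible because

$$H+2hHT^{1/4}\le 3hHT^{1/4}<\tfrac12T^{3/4}\le\tfrac12|B|.$$

Now let $u\to v$ be an arc of $G$. Since $B=-B$, there are more than $H$ representations $\varphi(v)-\varphi(u)=x+x'$ with $x,x'\in B$. For at least one of them, the label $\varphi(w_{uv}):=\varphi(u)+x$ respects (b). Treating all arcs in turn establishes (a) and (b).

**Step 3: the instance.** For an arc $f=(u\to v)$ of $G'$, call $x_f:=\varphi(v)-\varphi(u)$ its *offset*, and create one item of size $d(\gamma+x_f)$. These sizes divide $\Lambda$, and they are distinct by (b). Set

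$$L:=(6\gamma+6)W-1 .$$

Since $L<18\Lambda$ and $T=h^{O(1)}$, claim 2 holds. Since in-degrees and out-degrees agree, $\sum_fx_f=0$. Together with $d(a)\le(a+1)W-1$, this implies $l^\top b\le nL$.

Any seven items have total size at least $(7\gamma-T/2)W>L$. Six items with offset sum $s$ have total size in

$$\big[(6\gamma+s)W,\ (6\gamma+s+6)W\big).$$

As $6\mid s$, they fit into one bin if and only if $s\le0$.

**Step 4: equivalence.** A triangle of $G$ yields six arcs of $G'$ with offset sum $0$. Thus, a partition into triangles gives a packing into $n$ bins.

Conversely, in a packing into $n$ bins, each bin contains exactly six items and has offset sum at most $0$. These sums add up to $0$, so all of them vanish. By (b), the six arcs of a bin enter each vertex of $G'$ as often as they leave it. They therefore arise from three arcs of $G$ with the same property. Since $G$ is simple, these three arcs form a triangle. $\square$

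## 4 The CSP and the SSP: hardness and optimal running times

Applied to the partition problem, Theorem 1 already shows that the divisible case is NP-hard for two bins. The next result shows that large denominators are not needed for this. Encoding constraints by distinct prime denominators is an idea used by Wojtczak (2018) for general rational weights. To reach unit fractions, we replace each weight with a group of items that cannot be separated.

**Theorem 2** *Deciding whether a divisible instance of volume $2$ has a perfect packing is NP-complete, even if it is given in normalized form with all $q_i$ and $b_i$ in unary. In particular, bin packing and bin covering with unit fractions are strongly NP-hard.*

*Proof* We reduce from the following NP-complete problem (Gonzalez 1985). Given triples $X_1,\dots,X_{3t}\subseteq\mathbb Z_{3t}$ such that each element lies in exactly three triples, decide whether some $t$ of them partition $\mathbb Z_{3t}$.

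Let $r_j$, $j\in\mathbb Z_{3t}$, be the $3t$ smallest primes exceeding $6t$, and let $R=t^{O(1)}$ be the largest of them. Define

$$w_i:=\frac1{2t}+\sum_{j\in X_i}\Big(\frac1{r_j}-\frac1{r_{j-1}}\Big)\in(0,1),\qquad i=1,\dots,3t.$$

For an index set $J$, let $c_j$ count the triples $X_i$, $i\in J$, that contain $j$. Then

$$\sum_{i\in J}w_i=\frac{|J|}{2t}+\sum_j\frac{c_j-c_{j+1}}{r_j}. \tag{5}$$

In particular, the sum of all weights is $3/2$. By (F) and $|c_j-c_{j+1}|\le3<r_j$, the sum (5) equals $1/2$ if and only if all $c_j$ are equal and $|J|=t$. This means precisely that $J$ describes a partition of $\mathbb Z_{3t}$.

Write $w_i=a_i/d_i$ in lowest terms. Then $d_i\le2tR^6$, and all prime divisors of $d_i$ are at most $R$. Let $\rho$ be the least prime exceeding $R+3t$, and let $p_i$ be the least prime with

$$a_ip_i\equiv1\pmod{d_i},\qquad p_i\equiv-i\pmod\rho .$$

By the theorem of Linnik (1944), the least prime in a reduced residue class is polynomially bounded in the modulus. Hence, $p_i=t^{O(1)}$, and it can be found by direct search. The second congruence shows that the $p_i$ are distinct and exceed $R$. With $u_i:=(a_ip_i-1)/d_i$, we have

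$$w_i=\frac{u_i}{p_i}+\frac1{p_id_i},\qquad 0<u_i<p_i .$$

Let group $i$ consist of $u_i$ items of size $1/p_i$ and one item of size $1/(p_id_i)$. Our instance consists of all groups and one item of size $1/2$. It has volume $2$, and its unary encoding has polynomial length.

Consider a perfect packing, and take the bin that does not contain the item of size $1/(p_id_i)$. In this bin, only the items of size $1/p_i$ have a denominator divisible by $p_i$. By (F), their number is a multiple of $p_i$, so it is zero. Hence, no group is split. A perfect packing therefore exists if and only if some of the weights $w_i$ sum to $1/2$. $\square$

Next, we show that the doubly exponential running time of Jansen and Klein (2020) for the divisible CSP cannot be avoided.

**Theorem 3** *Under ETH, no algorithm decides in time $|E|^{2^{o(m)}}$ whether a tight instance $E\in\mathcal{DC}$ has a perfect packing.*

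*Proof* Jansen et al. (2025, Sect. 3) transform a 3-SAT formula with $\sigma$ variables and $O(\sigma)$ clauses, in polynomial time, into polynomially many questions of the form "$z^{CSP}(E)\le n$?". Each has $O(\log\sigma)$ item types and $n=O(\sigma)$. The formula is satisfiable if and only if at least one answer is yes.

Questions with $l^\top b>nL$ can be discarded. To the others, apply Theorem 1 with $\Lambda=2\prod_il_i$. The resulting divisible instances still have $O(\log\sigma)$ types and polynomial encoding length. An algorithm as in the statement would decide the formula in time $2^{\sigma^{o(1)}}$. By the sparsification lemma of Impagliazzo et al. (2001), this contradicts ETH. $\square$

We now turn to the bin size $L$. The upper bound rests on a standard exchange argument.

**Lemma 4** *Let $E\in\mathcal{DC}$. Any family of cutting patterns can be replaced with one that contains the same items, has no more members, and has at most $L(L+1)^m$ non-pure members. The same holds for packing patterns satisfying $a_i\le q_i$ for all $i$, with "no more" replaced by "no fewer".*

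*Proof* There are at most $(L+1)^m$ patterns under consideration. If a non-pure pattern $a$ occurs at least $L$ times, replace $L$ copies of it with $a_il_i$ copies of $q_ie_i$ for each $i$. This preserves the items and uses $l^\top a$ patterns instead of $L$. Repeat as long as possible. $\square$

**Theorem 4**

1. *On $\mathcal{DC}$, the CSP and the SSP can be solved in time $2^{L^{O(1/\log\log L)}}\,|E|^{O(1)}$.*
2. *There is a constant $\kappa$ such that the existence of a perfect packing is NP-complete for tight divisible instances with $L\le m^{\kappa\log\log m}$ and all $b_i\le L^2$.*
3. *Under ETH, there is a constant $c>0$ such that the problem in part 2 cannot be decided in time $2^{L^{c/\log\log L}}\,|E|^{O(1)}$.*

*Proof* For part 1, note that in both problems it suffices to use patterns with $a_i\le q_i$. By Lemma 4, some optimal solution has non-pure patterns whose sum $y$ lies in $\{0,\dots,L^2(L+1)^m\}^m$.

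For each $y$ in this box, dynamic programming gives the least number $f(y)$ of cutting patterns and the greatest number $g(y)$ of packing patterns with sum $y$. If there is no such representation, the value is $+\infty$ or $-\infty$, respectively. Then

$$z^{CSP}(E)=\min_y\Big(f(y)+\sum_i\Big\lceil\frac{\max\{b_i-y_i,0\}}{q_i}\Big\rceil\Big),\qquad z^{SSP}(E)=\max_{y\le b}\Big(g(y)+\sum_i\Big\lfloor\frac{b_i-y_i}{q_i}\Big\rfloor\Big).$$

This takes time $(L+1)^{O(m^2)}|E|^{O(1)}$. Since $m$ is at most the number of divisors of $L$, we have $m\le L^{O(1/\log\log L)}$ (Hardy and Wright 2008, Theorem 317). Part 1 follows.

For part 2, apply Lemma 3 to an admissible graph with $h$ vertices and $3n$ edges, and then apply Theorem 1. Since $n\le h^2$, the resulting divisible instance satisfies

$$\log L'=O(\log h\log\log h). \tag{6}$$

Moreover, $m'\ge6n\ge h$, and $b_i'\le nL'\le(L')^2$.

For part 3, compose this reduction with a polynomial reduction from 3-SAT. By (6), there is a constant $K\ge1$ such that a formula with $\sigma$ variables, for large $\sigma$, yields an instance with $\log L'\le K\log\sigma\log\log\sigma$. Since $x/\log x$ increases for $x\ge3$, we get

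$$\frac{\log L'}{\log\log L'}\le K\log\sigma .$$

For $c=1/(2K)$, the stated running time would solve 3-SAT in time $2^{\sqrt\sigma}\sigma^{O(1)}$, contradicting ETH. $\square$

**Remark 1** Suppose that all integer data $l,L,b$ are written in unary. Under ETH, the existence of a perfect packing on $\mathcal{DC}$ is then neither decidable in polynomial time, by part 3, nor NP-hard, by part 1. This is consistent with Theorem 2. There, the denominators $q_i$ are small, but their least common multiple is exponentially large.

## 5 The CSP case: gaps bounded away from one

All hard divisible instances constructed above are tight. We now show that a fixed amount of free space makes the divisible CSP easy.

Martinovic (2022, Reduction 2) observed that, for an instance of volume at most $n-\varepsilon$, only the items with denominators up to about $n/\varepsilon$ matter. The next lemma gives a threshold independent of $n$. Its proof combines the merging and insertion arguments of that paper with Lemma 4. We use the normalized form throughout.

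**Lemma 5** *For each $\varepsilon\in(0,1)$, there is an integer $N=N(\varepsilon)$ with the following property. Let $E\in\mathcal{DC}$ and $n\in\mathbb N$ satisfy $v(E)\le n-\varepsilon$. If the items of size at least $1/N$ fit into $n$ bins, then all items do.*

*Proof* Let $p(q)$ be the least prime divisor of $q$, and put

$$U(x):=\sum_{q=2}^x\frac{p(q)-1}{q}.$$

Each prime $q$ contributes less than $1$, and each composite $q$ less than $q^{-1/2}$. Hence, $U(x)=o(x)$. Any $p(q)$ items of size $1/q$ can be merged into one item whose size is again a unit fraction. Repeating this operation shows:

> **(M)** Any collection of items with denominators at most $x$ splits into exact patterns and a remainder of volume at most $U(x)$.

Choose $N_0$ such that $U(x)+2\le\varepsilon x/2$ for all $x\ge N_0$. Call an item *small* if its denominator exceeds $N_0$, and *large* otherwise. Since the gap is below $2$, we may assume $n<v(E)+2$.

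**Step 1: small items of total volume $v\le n'-\varepsilon/2$ fit into $n'$ bins.** We use induction on the number of items, and may assume $n'<v+2$. If the items contain an exact pattern, remove it and apply the induction hypothesis with $n'-1$ bins.

Otherwise, let $1/q$ be the smallest size. By (M), $n'<U(q)+2\le\varepsilon q/2$. Pack all items except one of size $1/q$ by induction. The total free space exceeds $\varepsilon/2$, so some bin has room for the last item.

**Step 2: the small items of $E$ have volume at least $N_0$.** By (M) and the gap bound, the large items can be packed into exact patterns and at most $U(N_0)+2$ further bins. Add small items to the latter bins until each has free space below $1/N_0$. There are enough small items, because $U(N_0)+2<N_0$.

Suppose that $n''$ bins have been used so far. Their total free space is at most $(U(N_0)+2)/N_0\le\varepsilon/2$. The remaining items are small and have volume at most $n-n''-\varepsilon/2$. Step 1 completes the packing.

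**Step 3: the small items of $E$ have volume less than $N_0$.** Put

$$L_0:=\operatorname{lcm}(1,\dots,N_0),\qquad K:=L_0(L_0+1)^{N_0}+N_0+2,\qquad x_0:=\lceil2K/\varepsilon\rceil .$$

Choose $N$ so large that $\frac\varepsilon2\sum_{x=x_0}^N\frac1{x+1}\ge N_0$. This choice depends only on $\varepsilon$.

Let $s(x)$ count the small items with denominator at most $x$. The volume of the small items equals $\sum_{x\ge1}s(x)/(x(x+1))$. Therefore, some integer $x\in[x_0,N]$ satisfies $s(x)\le\varepsilon x/2$.

By hypothesis, the items with denominator at most $x$ can be packed into $n$ bins. At most $s(x)$ of these bins contain small items. Apply Lemma 4, with bin size $L_0$, to the other nonempty bins. Afterwards, fewer than $N_0+2$ of the $n$ bins are empty, because the packed volume exceeds $v(E)-N_0>n-N_0-2$. Thus, at most $s(x)+K\le\varepsilon x$ bins are not completely full.

Insert the remaining items one at a time. Each has size below $1/x$. Before each insertion, free space of more than $\varepsilon$ is spread over at most $\varepsilon x$ bins, so the item fits. $\square$

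**Theorem 5** *For $E\in\mathcal{DC}$, deciding whether $\Delta^{CSP}(E)\ge1$ is coNP-complete. For every fixed rational $\varepsilon>0$, deciding whether $\Delta^{CSP}(E)\ge1+\varepsilon$ takes polynomial time.*

*Proof* Let $n:=\lceil v(E)\rceil$, so that $z^{CSP}(E)\in\{n,n+1\}$. The gap is at least $1$ if and only if $z^{CSP}(E)>n$. This condition is in coNP, and it is coNP-hard by Lemma 1 and Theorem 2.

For the second claim, we may assume $\varepsilon<1$. The gap is at least $1+\varepsilon$ if and only if $v(E)\le n-\varepsilon$ and $z^{CSP}(E)>n$. If the first condition holds, Lemma 5 allows us to test the second after deleting all items smaller than $1/N(\varepsilon)$. The remaining instance can be written with the constant bin size $\operatorname{lcm}(1,\dots,N(\varepsilon))$. By part 1 of Theorem 4, it is solvable in polynomial time. $\square$

## 6 Conclusions

Divisibility bounds the gap of the CSP and the SSP, but the decision about the last bin can encode an arbitrary cutting stock question. This decision is NP-complete already for two bins and small denominators. Under ETH, it needs doubly exponential time in the number of item types, and its optimal dependence on the bin size is $2^{L^{\Theta(1/\log\log L)}}$. For the CSP, the difficulty disappears when the volume lies a fixed distance below its rounded-up value.

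We have not improved the numerical bounds on the largest gap in the divisible case, and the exact suprema remain open. Two further questions arise from our results. The first is the correct constant in the exponent of Theorem 4. The second is whether the polynomial part of Theorem 5 has a counterpart for the SSP, where small items cannot simply be deleted.

## Appendix: Proof of Lemma 2

We choose primes greedily so that the logarithms of their subproducts spread out modulo $1$. This resembles the doubling argument for subset sums of Erdős and Rényi (1965). Here, however, only very small primes may be used.

Set $X:=(\log T)^{40}$ and $j:=\lfloor0.99\log T/\log X\rfloor$. Then $T^{0.99}/X\le X^j\le T^{0.99}$. Let $\mathcal P$ be the set of odd primes up to $X$. For large $T$, the prime number theorem gives $|\mathcal P|\ge X/\log X$. Define

$$g(p):=\lfloor T\log p\rfloor\bmod T\in\mathbb Z_T\qquad(p\in\mathcal P).$$

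This value can be read off from the bit length of $p^T$. Let $\mu$ be the distribution of $g(p)$ for a uniformly chosen $p\in\mathcal P$, and let $\mu^{*j}$ be its $j$-fold convolution.

**Step 1: $\beta:=\max_z\mu^{*j}(z)$ satisfies $4^j\beta\le T^{-0.95}$.** Suppose that two $j$-tuples from $\mathcal P$ have the same sum of $g$-values but different products $y,y'$. Then

$$|\log(y/y')-e|\le j/T$$

for some integer $e$. After exchanging $y$ and $y'$ if necessary, we have $e\ge0$. Since $y$ and $y'$ are odd and different, the integers $y$ and $2^ey'$ are different. Hence,

$$\Big|\log\frac{y}{2^ey'}\Big|\ge\log\Big(1+\frac1y\Big)\ge\frac1y\ge T^{-0.99}>\frac jT$$

for large $T$, a contradiction. Thus, the sum of the $g$-values determines the tuple up to order, and $\beta\le j!/|\mathcal P|^j$. Using $j\log X\le\log T=X^{1/40}$, we obtain

$$4^j\beta\le\Big(\frac{4j\log X}{X}\Big)^j\le4^jX^{-39j/40}=T^{-0.96525+o(1)}\le T^{-0.95}.$$

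**Step 2: if $\emptyset\ne F\subseteq\mathbb Z_T$ and $|F|<T^{0.95}$, then $|F\cup(F+g(p))|\ge\frac32|F|$ for some $p\in\mathcal P$.** Otherwise, $|F\cap(F+g(p))|>|F|/2$ for all $p$. Then $\langle 1_F,\mu*1_F\rangle\ge|F|/2$, and the Cauchy–Schwarz inequality gives $\|\mu*1_F\|_2^2\ge|F|/4$.

Consider the Fourier transform on $\mathbb Z_T$. The weights $\omega_\xi:=|\widehat{1_F}(\xi)|^2/(T|F|)$ sum to $1$. By Parseval's identity and Jensen's inequality,

$$\frac{\|\mu^{*j}*1_F\|_2^2}{|F|}=\sum_\xi\omega_\xi|\hat\mu(\xi)|^{2j}\ge\Big(\sum_\xi\omega_\xi|\hat\mu(\xi)|^2\Big)^j\ge4^{-j}.$$

On the other hand, the nonnegative function $\mu^{*j}*1_F$ has maximum at most $\beta|F|$ and sum $|F|$. The left-hand side is therefore at most $\beta|F|$. By Step 1, $|F|\ge T^{0.95}$, a contradiction.

**Step 3: the divisors.** Start with $F=\{0\}$. As long as $|F|<T^{0.95}$, replace $F$ with $F\cup(F+g(p))$ for a prime $p$ from Step 2. This process stops after $s\le2\log T$ steps. Let $Q$ be the product of the chosen primes, counted with repetitions. Then

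$$\log Q\le s\log X=O(\log T\log\log T).$$

For each $f\in F$, we record a subproduct $e_f\mid Q$ whose $g$-values sum to $f$. Thus,

$$T\log e_f\in f+[0,s]\pmod T. \tag{7}$$

Let $W$ be the least power of two with $W\ge Q$, and put $\Lambda:=TWQ$. Then $TW\le\Lambda\le2TQ^2$, as required. Multiply $e_f$ by a power of two to obtain an integer $d_f\in[TW,2TW)$. This power is at most $TW$, so $d_f\mid\Lambda$. Moreover, (7) also holds for $d_f$.

Define $A:=\{\lfloor d_f/W\rfloor:f\in F\}$. For $a\in A$, let $d(a)$ be any $d_f$ with $\lfloor d_f/W\rfloor=a$. For fixed $a$, the corresponding values $T\log d_f$ lie in an interval of length $T\log(1+1/a)<2$. By (7), at most $s+3$ elements $f$ give the same $a$. Hence,

$$|A|\ge\frac{T^{0.95}}{s+3}\ge T^{9/10}$$

for large $T$. All searches and arithmetic operations take time $T^{O(1)}$. $\square$
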